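# Worst-case optimal funnel width for synchronization of directed networks with bounded inputs and noisy measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how narrow a performance funnel a large leader-follower network can maintain. The agents are integrator chains of order $r$ with unknown dynamics bounded by $D$, inputs bounded by $U$, and measurement errors bounded by $\delta>0$. Let $(2K-1)D<U<(2K+1)D$ for an integer $K\ge1$. We consider deterministic protocols started from synchrony, and take the worst case over normalized digraphs with $\|(L+B)^{-1}\|_\infty\le T$. For first-order agents, the smallest achievable width has exact order $T^{1/K}$. A smooth memoryless staircase feedback attains this order, and neither memory nor messages along the edges improve it. For agents of order $r$, the exact exponent is $1/K$ with instantaneous messages and $(r^{-1}+\dots+r^{-K})^{-1}$ with any fixed positive delay per edge. On a directed path, the latter exponent is also attained without messages, up to a power of a logarithm. In particular, no fixed actuator can maintain a fixed funnel on all directed networks.

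**Index Terms.** Prescribed performance, multi-agents, directed graphs, saturation, measurement noise, string stability, fundamental limits.

## I. Introduction

Distributed cooperative control allows a group of agents to follow a leader that only a few of them can observe. Much of its appeal is that the group can grow while the sensors and actuators of each agent stay the same. Prescribed performance control adds the requirement that every error remain in a funnel chosen by the designer (Ilchmann, Ryan, & Sangwin, 2002; Bechlioulis & Rovithakis, 2008). This paper asks whether the two aims are compatible.

In the literature, Hashim, El-Ferik, and Lewis (2017) imposed such funnels on the local synchronization errors of unknown nonlinear agents on a digraph. They smoothed a sign function to obtain limited, non-chattering inputs, and named saturation and weaker connectivity as future work. Approximation-free protocols were developed for high-order agents (Bechlioulis & Rovithakis, 2017), platoons (Verginis et al., 2018), MIMO agents (Katsoukis & Rovithakis, 2022) and leaderless networks (Lee, Trenn, & Shim, 2022). These studies use exact measurements and prove that the inputs are bounded for each fixed network. Feasibility under a given input bound has been studied for a single plant (Hopfe, Ilchmann, & Ryan, 2010; Dong, Guo, & Berger, 2026). None of these results identifies the best funnel that a given actuator permits as the network grows.

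On the other hand, limits caused by network size are known in neighboring fields. Seiler, Pant, and Hedrick (2004) and Bamieh et al. (2012) treat linear controllers. The closest result in control is that of Farnam and Sarlette (2018). They show that identical nonlinear discrete-time controllers leave errors of order at least $N$ in a chain of $N$ double integrators, and they leave heterogeneous and continuous-time controllers open. In clock synchronization on undirected graphs with edge measurements, the optimal neighbor error is logarithmic in the diameter (Fan & Lynch, 2006; Lenzen, Locher, & Wattenhofer, 2010; see Lenzen, 2025, for refinements). Integer-root trade-offs occur in a different problem, buffer sizing for packet routing (Miller, Patt-Shamir, & Rosenbaum, 2019).

In this work, we show that directed networks obey a power law whose exponent drops each time $U/D$ passes an odd integer. The lower bound covers all well-posed deterministic protocols, including nonlinear, time-varying and heterogeneous ones. It uses the nested-window method of Fan and Lynch, and the graded disturbance and finite-propagation ideas of Farnam and Sarlette. The new step is to accumulate the $r$-th derivative of the motion along disjoint blocks of agents. For first-order agents, we match the bound with a feedback that uses only the local synchronization error. Multiple thresholds also appear in clock synchronization, and our proof uses burstiness in the sense of Cruz (1991). For higher orders, we match it with a linear protocol that exchanges messages.

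The paper is organized as follows. Section II gives the graph notions, and Section III states the problem and the main theorem. Section IV proves the lower bound. Sections V and VI construct the protocols. Examples and conclusions are in Sections VII and VIII.

**Notations.** $\|\cdot\|$ is the maximum norm of a vector or the induced norm of a matrix. For a signal it includes the supremum over time. $\mathbf 1$ is the vector of ones, and $\mathcal I^r$ is $r$-fold integration from time $0$. Positive constants $c,C$ may change from line to line and never depend on the graph, $N$ or $T$.

## II. Basic Graph Theory

Consider a fixed digraph $\mathcal G$ with leader $0$ and agents $1,\dots,N$. The weight $a_{ij}\ge0$ is positive when there is an edge from agent $j$ to agent $i$, and $b_i\ge0$ is positive when there is an edge from the leader to $i$. Every agent is reachable from the leader. The weights are normalized so that $\sum_j a_{ij}+b_i\le1$. Agent $j$ is *upstream* of $i$ if a directed path leads from $j$ to $i$, and $\operatorname{dist}(j,i)$ is the least number of edges in such a path.

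Let $L$ be the Laplacian and $B=\operatorname{diag}\{b_i\}$, and put $H=L+B$ and $P=I-H$. Then $P$ is nonnegative, $\|P\|\le1$, and its spectral radius is less than one. Define
$$q=H^{-1}\mathbf 1=\sum_{l\ge0}P^l\mathbf 1 .$$
This is the vector used to weight the Lyapunov function in Hashim et al. (2017). We call $\|q\|=\|H^{-1}\|\ge1$ the *depth* of $\mathcal G$. Since $P^l\mathbf 1$ is nonincreasing in $l$, a graph of depth at most $T$ satisfies
$$\|P^n\|\le T/n. \tag{1}$$

The directed path $\mathcal P_N$, given by $0\to1\to\dots\to N$ with unit weights, has depth $N$. The depth of a directed tree with unit weights is its height.

## III. Problem Formulation

The dynamics of agent $i$ are
$$x_i^{(r)}=f_i\big(t,x_i,\dots,x_i^{(r-1)}\big)+u_i+w_i,\qquad x_i\in\mathbb R,$$
where $f_i$, the disturbance $w_i$ and the leader trajectory $x_0$ are unknown. Put $\tilde x_i=x_i-x_0$ and $d_i=f_i+w_i-x_0^{(r)}$. The local synchronization errors $e$ and their measurements $y$ then satisfy
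$$\tilde x^{(r)}=u+d,\qquad e=H\tilde x,\qquad y=e+\nu. \tag{2}$$

**Assumption 1.** The signals $d$ and $\nu$ are measurable, with $\|d\|\le D$ and $\|\nu\|\le\delta$. Nothing else is known about them. Unless stated otherwise, $D,\delta>0$.

**Definition 1.** A *protocol with latency* $h\in[0,\infty]$ determines $u_i(t)$ from $t$, from $y_i$ on $[0,t]$, and from $y_j$ on $[0,\,t-h\operatorname{dist}(j,i)]$ for every upstream agent $j\ne i$. It must meet two conditions for every $(d,\nu)$ in Assumption 1.

1. The closed loop has exactly one solution on each interval $[0,t]$. The same holds for every set of agents that contains all its upstream agents.
2. The input satisfies $\|u\|\le U$.

A closed-loop solution is called an *execution*.

Thus $h=0$ allows instantaneous messages along the edges, and $h=\infty$ allows none.

**Definition 2.** The *width* of a protocol is the supremum of $\|e\|$ over executions with the synchronized start $\tilde x(0)=\dots=\tilde x^{(r-1)}(0)=0$. Let $\rho^*(\mathcal G)$ be the infimum of the widths of all protocols on $\mathcal G$. Let $\rho^*(T)$ be the supremum of $\rho^*(\mathcal G)$ over graphs of depth at most $T$.

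Define
$$\alpha_{p,K}=\big(p^{-1}+p^{-2}+\dots+p^{-K}\big)^{-1},$$
so that $\alpha_{1,K}=1/K$.

**Theorem 1.** Let $r,K\ge1$ and $(2K-1)D<U<(2K+1)D$. Put $\alpha=1/K$ if $h=0$, and $\alpha=\alpha_{r,K}$ if $h>0$. The following hold for all large $T$ and $N$, with constants depending only on $r,U,D,\delta,h$.

1. If $h<\infty$, or $r=1$, or $K=1$, then
$$cT^{\alpha}\le\rho^*(T)\le CT^{\alpha}.$$
2. In the remaining case, $h=\infty$ and $r,K\ge2$, we have $cT^\alpha\le\rho^*(T)\le CT^{r-1+1/K}$ and
$$cN^\alpha\le\rho^*(\mathcal P_N)\le CN^\alpha(\ln N)^r .$$

The proof is completed in Section VI. The lower and upper bounds use the same spatial scales.

**Lemma 1.** Let $p,X\ge1$ and $\alpha=\alpha_{p,K}$. There are integers $\lceil X\rceil=n_0\ge n_1\ge\dots\ge n_K=1$ such that
$$\tfrac12X^\alpha\le n_k^p/n_{k+1}\le2^pX^\alpha\qquad(0\le k<K). \tag{3}$$

**Proof.** Put $X_k=X^{\alpha(p^{-1}+\dots+p^{-(K-k)})}$, with $X_K=1$. Then $X_0=X$ and $X_k^p=X^\alpha X_{k+1}$. Take $n_k=\lceil X_k\rceil\in[X_k,2X_k]$. ∎

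## IV. Limits on Every Protocol

In this section the graph is $\mathcal P_N$, so $e_i=\tilde x_i-\tilde x_{i-1}$ with $\tilde x_0=0$. We assume $U\ge D$, since otherwise a constant disturbance makes $e_1$ unbounded. Call agent $i$ *quiet* if $d_i\equiv-D$ and $\nu_i\equiv0$. Let $(p,\beta)$ be either of the following pairs:
$$\begin{aligned}
&\text{(a)}\quad p=1,\quad\beta=\delta, &&\text{for any }h;\\
&\text{(b)}\quad p=r,\quad\beta=\min\{\delta D/U,\ 2Dh^r/r!\}, &&\text{for }h>0.
\end{aligned}\tag{4}$$
Put $\theta_n=(r!\,\beta n^p/(2D))^{1/r}$. The next lemma says that a block of $n$ quiet agents can hide a reversal of the disturbance from its last member for time $\theta_n$.

**Lemma 2.** Consider an execution in which all agents $i>m$ are quiet. Let $n\ge1$, $m+n\le N$ and $s\ge0$, and put $\omega(t)=2D(t-s)_+^r/r!$. There is an execution with the same initial state, marked by primes, in which all agents $i>m+n$ are quiet and
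$$\tilde x'_{m+n}=\tilde x_{m+n}+\omega\quad\text{on }[0,s+\theta_n].$$

**Proof.** We change the disturbances and noises only for agents $m+j$, $1\le j\le n$. Agents $1,\dots,m$ are therefore unaffected.

*Case (a).* Set $d'_{m+j}=-D+2Dj/n$ from time $s$ onward. Set $\nu'_{m+j}=-\omega/n$ until time $s+\theta_n$, and zero afterwards. This noise is admissible because $\omega(s+\theta_n)=n\delta$. On $[0,s+\theta_n]$, the signals
$$\tilde x'_{m+j}=\tilde x_{m+j}+j\omega/n,\qquad y'=y,\qquad u'=u$$
solve the closed loop of agents $1,\dots,m+n$. Uniqueness gives the claim.

*Case (b).* Here $\theta_n=n\theta_1$, $\theta_1\le h$ and $2U\theta_1^r/r!\le\delta$. Set $d'_{m+j}=D$ from time $s$ onward, and put $t_j=s+j\theta_1$. We choose the noises successively so that, on $[0,t_j]$,
$$y'_{m+j}=y_{m+j},\qquad u'_{m+j}=u_{m+j},\qquad \tilde x'_{m+j}=\tilde x_{m+j}+\omega. \tag{5}$$

Suppose this has been done for all $l<j$. The primed trajectories of those agents are then determined for all time. Define
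$$\nu'_{m+j}=\tilde x'_{m+j-1}-\tilde x_{m+j-1}-\omega\quad\text{on }[0,t_j],$$
and zero afterwards. For $j=1$ this is $-\omega$. For $j>1$ it is $\mathcal I^r(u'_{m+j-1}-u_{m+j-1})$, whose integrand vanishes until $t_{j-1}$. In both cases its size is at most $2U\theta_1^r/r!\le\delta$.

With this noise, the third identity in (5) implies the first. The first implies the second, because $t_j-(j-l)h\le t_l$ for $l<j$, so the upstream data available to agent $m+j$ are unchanged. The second implies the third by integration. Thus (5) defines a solution, and uniqueness completes the induction. ∎

**Theorem 2.** Let $K\ge1$ and $N\ge2K+1$. Suppose that a protocol on $\mathcal P_N$, from some fixed initial state, guarantees $|e_i(t)|\le\rho$ for all $i$ and all $t\ge t_*$ in every execution. Then, for each applicable pair in (4),
$$\rho\ge\frac{r!\,\beta}{4K(4r)^r}\Big(2K+1-\frac UD\Big)\Big(\frac N{2K+1}\Big)^{\alpha_{p,K}}. \tag{6}$$

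**Proof.** For a window $W=[s,s+\tau]$, define
$$\Delta_Wg=(r/\tau)^r\sum_{l=0}^r(-1)^{r-l}\binom rl g(s+l\tau/r).$$
This equals the mean of $g^{(r)}(s+s_1+\dots+s_r)$ over the cube $[0,\tau/r]^r$. It satisfies
$$|\Delta_Wg|\le(2r/\tau)^r\sup_W|g|. \tag{7}$$
Splitting the cube into $M^r$ equal cubes shows that, for every integer $M\ge1$, some window $W'\subset W$ of length $\tau/M$ has $\Delta_{W'}g\ge\Delta_Wg$.

Apply Lemma 1 with $X=N/(2K+1)$, and put $m_k=\sum_{l<k}n_l$. Then $m_{K+1}\le2KX+1\le N$. For $0\le k<K$, let $\tau_k$ be the largest number $2^j$, $j\in\mathbb Z$, not exceeding $\theta_{n_k}$. Let $\tau_{-1}\ge\tau_0$ be any power of two.

We claim that for each $k=0,\dots,K$ there are an execution in which all agents $i>m_k$ are quiet, and a window $W\subset[t_*,\infty)$ of length $\tau_{k-1}$, such that
$$\Delta_W\tilde x_{m_k}\ge2kD-\rho\sum_{0\le l<k}n_l(2r/\tau_{l-1})^r. \tag{8}$$
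For $k=0$ this holds because $\tilde x_0=0$. Assume it for $k$. On $W$ we have $|\tilde x_{m_{k+1}}-\tilde x_{m_k}|\le n_k\rho$, so (7) gives
$$\Delta_W\tilde x_{m_{k+1}}\ge2kD-\rho\sum_{0\le l\le k}n_l(2r/\tau_{l-1})^r. \tag{9}$$
If $k<K$, choose a subwindow $W'=[s,s+\tau_k]$ on which (9) still holds. Apply Lemma 2 with this $s$, with $m=m_k$ and with $n=n_k$. Since $\Delta_{W'}\omega=2D$, we obtain (8) for $k+1$.

For $k=K$, agent $m_{K+1}$ is quiet, so the left side of (9) is at most $U-D$. Let $\tau_{-1}\to\infty$, and use $\tau_k>\theta_{n_k}/2$ and (3):
$$(2K+1)D-U\le\rho\,\frac{2D(4r)^r}{r!\,\beta}\sum_{l=1}^K\frac{n_l}{n_{l-1}^p}\le\rho\,\frac{4KD(4r)^r}{r!\,\beta}\,X^{-\alpha_{p,K}}.$$
This is (6). ∎

**Remark 1.** Since $t_*$ is arbitrary, (6) limits the steady-state width of any funnel. It also holds on every unit-weight directed tree of height $N$, by restricting the protocol to a longest branch.

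**Corollary 1.** Suppose that the guarantee in Theorem 2 holds on $\mathcal P_N$.

1. If $\rho\ge\delta$, then for any $N$, $r$ and $h$,
$$U\ge\frac{D\ln N}{\ln(c_r\rho/\delta)},\qquad c_r=\frac{12(4r)^r}{r!}.$$
2. Suppose instead that $r=1$, $\delta=0$, and $u_i=\phi_i(t,e_i)\in[-U,U]$, with $\phi_i$ measurable in $t$ and $G$-Lipschitz in $e_i$. If $g=(2K+1)D-U>0$ and $N\ge2K+1$, then
$$\rho\ge\frac{g^2N^{1/K}}{192K(2K+1)DG}.$$

**Proof.** Since $(2K+1)^{1/K}\le3$, case (a) of (6) gives
$$\rho\ge\frac{\delta}{c_rK}\Big(2K+1-\frac UD\Big)N^{1/K}. \tag{10}$$

For part 1, take $K=\lfloor\ln N/\ln(c_r\rho/\delta)\rfloor$. If $K\ge1$, then $N\ge48^K\ge2K+1$, and (10) yields $U/D\ge K+1$. If $K=0$, use $U\ge D$.

For part 2, put $\delta'=g/(2(2K+1)G)$ and $D'=D-G\delta'$. Noise of size $\delta'$ changes $u_i$ by at most $G\delta'$, and this change can be absorbed into $d_i$. The guarantee therefore holds with the bounds $(D',\delta')$. Apply (10), using $(2K+1)D'-U=g/2$ and $c_1=48$. ∎

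Part 2 shows that limiting the slope of the feedback to avoid chattering has the same effect as noise.

## V. Staircase Control of First-Order Agents

Let $r=1$, and let the graph have depth at most $T$. This section also covers the transient and allows $\delta=0$.

Each agent stores a number $\bar y_i$ with $|\bar y_i-e_i(0)|\le\delta$ and $|\bar y_i|\le\rho_0$. It may take $\bar y_i=y_i(0)$. At a synchronized start it may take $\bar y_i=0$, with $\rho_0=0$. Choose a decay rate $\ell\ge0$, an integer $K\ge1$ and a smoothing width $\eta>0$. Put
$$\begin{gathered}
\hat D=D+\ell\rho_0T,\qquad\varepsilon=\delta+\eta,\qquad\lambda=T^{-1/K},\\
J=2\hat D(1+\lambda),\qquad\Lambda=2\varepsilon(1+1/\lambda).
\end{gathered}\tag{11}$$

Let $\operatorname{sg}$ be a smooth, odd, nondecreasing function that equals $1$ on $[\eta,\infty)$. The control signal of agent $i$ is
$$\begin{aligned}
u_i&=-\phi\big(y_i-\bar y_i\exp(-\ell t)\big),\\
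\phi(s)&=\hat D\operatorname{sg}(s)+\frac J2\sum_{k=1}^{K-1}\big[\operatorname{sg}(s-k\Lambda)+\operatorname{sg}(s+k\Lambda)\big].
\end{aligned}\tag{12}$$
Its analysis rests on a maximum principle.

**Lemma 3.** Let $Y:[0,\infty)\to\mathbb R^N$ be locally Lipschitz with $Y(0)\le0$. Suppose that, for almost every $t$, the conditions $Y_i>0$ and $(HY)_i\ge0$ imply $\dot Y_i\le0$. Then $Y(t)\le0$ for all $t$.

**Proof.** Almost everywhere, the derivative of $\max_jY_j$ equals $\dot Y_i$ for a maximizing index $i$. If that maximum is positive, then $(HY)_i\ge0$, so the derivative is nonpositive. Hence $\max\{0,\max_jY_j\}$ is nonincreasing. ∎

**Theorem 3.** On every graph of depth at most $T$, the law (12) guarantees, for all $i$ and $t\ge0$,
$$\begin{aligned}
|u_i(t)|&\le\hat D\big(2K-1+2(K-1)T^{-1/K}\big),\\
|e_i(t)-\bar y_i\exp(-\ell t)|&\le\rho_\infty:=\varepsilon\big(2K-1+2KT^{1/K}\big).
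\end{aligned}\tag{13}$$
In particular, $|e_i(t)|\le\rho_0\exp(-\ell t)+\rho_\infty$. If the start is synchronized and $\bar y=0$, then also $\|\tilde x\|\le2\varepsilon T$.

**Proof.** The closed loop is well posed because $\phi$ is globally Lipschitz. The input bound is $|\phi|\le\hat D+(K-1)J$.

Put
$$z=\tilde x-\exp(-\ell t)H^{-1}\bar y,\qquad\bar e=Hz,\qquad v=-\dot z.$$
Then $|\bar e_i(0)|\le\delta$, and $v_i$ differs from $\phi(\bar e_i+\nu_i)$ by at most $\hat D$. The shape of $\phi$ gives, almost everywhere,
$$\bar e_i\ge k\Lambda+\varepsilon\ \Rightarrow\ v_i\ge kJ\qquad(0\le k<K), \tag{14}$$
$$\bar e_i\le k\Lambda-\varepsilon\ \Rightarrow\ v_i\le(k-1)J+2\hat D\qquad(1\le k<K), \tag{15}$$
$$\bar e_i\le-\varepsilon\ \Rightarrow\ v_i\le0. \tag{16}$$

For $0\le k<K$, define the burst of agent $i$ above the speed $kJ$ by
$$V_i^k(t)=\max_{0\le s\le t}\int_s^t(v_i-kJ)\,dt'.$$
These functions are Lipschitz, vanish at $t=0$, and satisfy $V^0\ge V^1\ge\dots\ge0$. Almost everywhere on the set $\{V_i^k>0\}$ we have $\dot V_i^k=v_i-kJ$.

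*Step 1: a spatial inequality.* We show that
$$(HV^k)_i\le k\Lambda+\varepsilon-\bar e_i. \tag{17}$$
Fix $i$ and $t$, and let $s$ be the earliest maximizer in the definition of $V_i^k(t)$. Then $\bar e_i(s)\le k\Lambda+\varepsilon$. For $s=0$ this follows from the initial condition. For $s>0$, the opposite inequality and (14) would make a slightly earlier time a maximizer too.

The vector $w=z(s)-z(t)-kJ(t-s)\mathbf 1$ satisfies $w\le V^k(t)$, with equality in coordinate $i$. The off-diagonal entries of $H$ are nonpositive and $H\mathbf 1\ge0$. Therefore
$$(HV^k(t))_i\le(Hw)_i\le\bar e_i(s)-\bar e_i(t),$$
which proves (17).

*Step 2: the lowest level.* Let $Y=V^0-2\varepsilon q$. Suppose $Y_i>0$ and $(HY)_i\ge0$. Since $Hq=\mathbf 1$, (17) gives $\bar e_i\le-\varepsilon$. Also $V_i^0>0$, so $\dot Y_i=v_i\le0$ by (16). Lemma 3 yields
$$\|V^0\|\le\Sigma_0:=2\varepsilon T.$$

*Step 3: each level reduces the burst by the factor $\lambda$.* Let $1\le k<K$, assume $\|V^{k-1}\|\le\Sigma_{k-1}$, and put
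$$Y=V^k+\lambda V^{k-1}-\lambda\Sigma_{k-1}\mathbf 1.$$
Suppose $Y_i>0$ and $(HY)_i\ge0$. The first condition gives $V_i^{k-1}\ge V_i^k>0$. The second, together with (17) and $\lambda\Lambda=2\varepsilon(1+\lambda)$, gives
$$0\le(HV^k)_i+\lambda(HV^{k-1})_i\le(1+\lambda)(k\Lambda-\varepsilon-\bar e_i).$$
So (15) applies, and
$$\dot Y_i=(1+\lambda)\big(v_i-(k-1)J\big)-J\le2\hat D(1+\lambda)-J=0.$$
Lemma 3 yields $\|V^k\|\le\Sigma_k:=\lambda\Sigma_{k-1}$.

*Step 4: the error bound.* We now have $\Sigma_{K-1}=2\varepsilon T^{1/K}$, and $-HV^{K-1}\le PV^{K-1}\le\Sigma_{K-1}\mathbf 1$. Hence (17) gives
$$\bar e_i\le(K-1)\Lambda+\varepsilon+2\varepsilon T^{1/K}=\rho_\infty.$$
Also $z_i(0)-z_i(t)\le V_i^0(t)\le2\varepsilon T$. Since $\phi$ is odd, the same argument applies to $-z$ and gives the opposite inequalities. ∎

The algorithm of each agent can be summarized as follows.

1. Choose $K,\ell,\eta$ so that the input bound in (13) is at most $U$.
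2. Evaluate the constants (11) and store $\bar y_i$.
3. Apply (12) to the current measurement $y_i$.

**Remark 2.** The proof is causal, so its conclusions hold up to any time up to which Assumption 1 holds. Since $|\tilde x_i|\le q_i\|e\|$, the bound on $f_i$ is needed only on a tube around the leader of radius slightly larger than $(\rho_0+\rho_\infty)T$.

**Remark 3.** A term of order $\ell\rho_0T$ in the input is unavoidable. Suppose the depth equals $T$ and $e(0)=\rho_0\mathbf 1$, so that $\tilde x(0)=\rho_0q$. If $\rho_\infty\le\rho_0/8$, the funnel forces some $\tilde x_i$ to fall by $\rho_0T/2$ within time $1/\ell$. Hence $U+D\ge\ell\rho_0T/2$.

## VI. Agents of Higher Order

In this section the start is synchronized, and all signals are zero for $t<0$. We need a delayed filter that reproduces polynomials and has gain close to one.

**Lemma 4.** For each $\mu>0$ there are a constant $C_1$ and a smooth function $\psi$, with compact support in $(1,\infty)$ and integral one, such that the filters $F[\tau]g(t)=\int\psi(s)g(t-\tau s)\,ds$ satisfy
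$$\begin{gathered}
\|F[\tau]g\|\le(1+\mu)\|g\|,\qquad\|(F[\tau]g)^{(r)}\|\le C_1\tau^{-r}\|g\|,\\
\|g-F[\tau]g\|\le C_1\tau^r\|g^{(r)}\|.
\end{gathered}\tag{18}$$

**Proof.** Take the nodes $s_0=1$ and $s_j=jM$ for $1\le j<r$, with $M>1$. Let $c_j$ be the Lagrange weights that evaluate polynomials of degree less than $r$ at $0$. The weights are unchanged when all nodes are divided by $M$, so they tend to $(1,0,\dots,0)$ as $M\to\infty$. Fix $M$ with $\sum|c_j|\le1+\mu$.

Let $\psi_0$ be a smooth probability density with compact support in $(1,2)$, and set $\psi(s)=\sum_jc_js_j^{-1}\psi_0(s/s_j)$. Then $\int\psi=1$, $\int|\psi|\le1+\mu$, and $\int s^l\psi=0$ for $1\le l<r$. The first estimate is immediate. The second follows by differentiating the kernel, and the third from Taylor's formula. ∎

### A. Protocols with messages

**Theorem 4.** Let $U>(2K-1)D$ and $h<\infty$. Put $p=1$ if $h=0$, and $p=r$ otherwise. On every graph of depth at most $T$ there is a linear protocol of width at most $CT^{\alpha_{p,K}}$. An agent needs no knowledge of the graph beyond $T$ and its own weights.

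**Proof.** Fix $\mu\in(0,1/3]$ so small that
$$\frac{(2K-1+\mu)(1+\mu)+\mu}{1-\mu(1+\mu)}\,D\le U. \tag{19}$$

*Spatial averages.* Apply Lemma 1 with $X=T/\mu$, and define
$$S_0=P^{n_0},\qquad S_k=\frac1{n_k}\sum_{l=0}^{n_k-1}P^l\quad(1\le k\le K).$$
Then $S_K=I$, and $\|S_0\|\le\mu$ by (1). For $k\ge1$ we have $\|S_k\|\le1$ and $HS_k=(I-P^{n_k})/n_k$, so
$$\|HS_k\|\le2/n_k. \tag{20}$$
The identity $I-P^l=(I+\dots+P^{l-1})H$ gives, for $k<K$, a polynomial $Q_k$ in $P$ of degree less than $n_k$ such that
$$S_k-S_{k+1}=Q_kH,\qquad\|Q_k\|\le2n_k. \tag{21}$$

*Temporal filters.* For $k<K$, let $F_k=F[\tau_k]$, where
$$\tau_k=\max\Big\{n_kh,\ \Big(\frac{2KC_1n_k\delta}{\mu D}\Big)^{1/r}\Big\}.$$
Let $F_K$ be the identity. The $\tau_k$ are nonincreasing and satisfy $\tau_k^r\le Cn_k^p$. All these spatial and temporal operators commute.

*The protocol.* Set
$$u=S_0F_0u+\sum_{k=0}^{K-1}Q_k\big[(F_ky)^{(r)}-HF_ku\big]. \tag{22}$$
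Multiplication by $P$ takes one exchange of messages with in-neighbors. A term containing $F_k$ needs at most $n_k$ exchanges, and it uses only data older than $\tau_k\ge n_kh$. Thus (22) has latency $h$. It is well posed because its right side is strictly delayed.

*Input bound.* By (2) and (21),
$$u=S_0F_0u+\sum_{k<K}(S_k-S_{k+1})F_kd+\sum_{k<K}Q_k(F_k\nu)^{(r)}. \tag{23}$$
Take norms over $(-\infty,t]$, where all signals are bounded. By (18) and the choice of $\tau_k$,
$$\|u\|\le\mu(1+\mu)\|u\|+(2K-1+\mu)(1+\mu)D+\mu D.$$
Now (19) gives $\|u\|\le U$.

*Error bound.* Put $\zeta=\mathcal I^rd$. Summation by parts gives
$$\zeta+\sum_{k<K}(S_k-S_{k+1})F_k\zeta=S_0F_0\zeta+\sum_{k<K}S_{k+1}(F_{k+1}-F_k)\zeta. \tag{24}$$
Add $d$ to (23), integrate $r$ times, and multiply by $H$:
$$e=S_0F_0e+\sum_{k<K}HS_{k+1}(F_{k+1}-F_k)\zeta+\sum_{k<K}(S_k-S_{k+1})F_k\nu.$$
By (18), $\|(F_{k+1}-F_k)\zeta\|\le2C_1D\tau_k^r$. Using $\mu(1+\mu)\le1/2$, (20) and (3), we obtain
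$$\tfrac12\|e\|\le4C_1D\sum_{k<K}\frac{\tau_k^r}{n_{k+1}}+2K(1+\mu)\delta\le CT^{\alpha_{p,K}}.\qquad\blacksquare$$

**Remark 4.** Equation (23) explains the odd thresholds. Cancelling the slowest part of the uncertainty costs about $D$. Each faster part is replaced by its average over the agents that can be reached in time, and each such replacement costs about $2D$.

### B. Protocols without messages

**Proposition 1.** Let $r\ge2$, $h=\infty$ and $U>(2K-1)D$. Then $\rho^*(T)\le CT^{r-1+1/K}$ for all large $T$.

**Proof.** Choose $D'>D$ with $(2K-1)D'<U$. Let $F=F[1]$ be a filter from Lemma 4. For $0<\gamma\le1$, put $\Gamma=(\partial_t+\gamma)^{r-1}$ and $z=\Gamma\tilde x$. Then
$$\dot z=u+d+\sum_{j=1}^{r-1}\binom{r-1}j\gamma^j\tilde x^{(r-j)}.$$
The causal operators $(\partial_t+\gamma)^{-1}$ and $\partial_t(\partial_t+\gamma)^{-1}$ have gains at most $1/\gamma$ and $2$. So the sum is at most $C_2\gamma\|z\|$, where $C_2$ depends only on $r$ and norms are taken up to the current time.

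As long as $C_2\gamma\|z\|\le D'-D$, the vector $z$ is the state of a first-order network with uncertainty bound $D'$, and $\|\dot z\|\le U+D'$. The locally available signal $\Gamma Fy=FHz+\Gamma F\nu$ then differs from $Hz$ by at most a constant $\delta'$ independent of $T$ and $\gamma$.

Use $u_i=-\phi(\Gamma Fy_i)$, with $\phi$ designed for $(D',\delta')$, $\eta=\delta'$ and $\rho_0=0$. This strictly delayed law is well posed, and it is bounded by $U$ for large $T$. Theorem 3 gives $\|z\|\le2\varepsilon T$ and $\|Hz\|\le CT^{1/K}$ while the condition above holds.

Take $\gamma=c/T$ with $c\le1$ and $2C_2c\varepsilon<D'-D$. By continuity, the condition never fails. Finally, $\|e\|\le\gamma^{1-r}\|Hz\|\le CT^{r-1+1/K}$. ∎

On a path, agents with a common clock can do better by signalling through their own motion.

**Proposition 2.** Let $r\ge2$, $h=\infty$ and $U>\max\{2,2K-1\}D$. Then $\rho^*(\mathcal P_N)\le CN^{\alpha_{r,K}}(\ln N)^r$ for $N\ge3$.

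**Proof.** Fix $\mu>0$ and $\bar U$ with $(2K-1)(1+\mu)D<\bar U<U$. Define $n_k,S_k,Q_k$ as in Theorem 4, but with $X=N$ and $p=r$. Since $P^N=0$, we have $S_0=0$. Put $\xi=\mathcal I^ru$ and $\zeta=\mathcal I^rd$. Agent $i$ knows $\xi_i$, and $y-H\xi=H\zeta+\nu$.

*Step 1: sending one bit per period.* Choose $\sigma$ with $(2r/\sigma)^r\delta<U-2D$. Divide time into equal periods, each beginning with a slot $W$ of length $\sigma$. During the slot, agent $i$ applies $u_i=\pm U$ according to the bit it sends. Its successor computes
$$\Delta_W(\xi_{i+1}-y_{i+1})=\pm U+\Delta_W(\zeta_i-\zeta_{i+1}-\nu_{i+1}).$$
The last term has size at most $2D+(2r/\sigma)^r\delta<U$, so the sign reveals the bit.

Let $\bar u$ be a nominal input, clipped to $[-\bar U,\bar U]$. Let $g_i=\pm U-\bar u_i$ during slots and $g_i=0$ elsewhere. Apply
$$u=\bar u+g-F[\tau]g,$$
where $\tau\ge\sigma$ satisfies $2U\sigma\|\psi\|/\tau\le U-\bar U$. Choose the period longer than $\sigma+\tau\max\operatorname{supp}\psi$. The filtered response to each slot then lies between that slot and the next, and has size at most $U-\bar U$. Hence $u_i=\pm U$ during slots and $\|u\|\le U$. By (18),
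$$\|\mathcal I^r(u-\bar u)\|\le2C_1U\tau^r. \tag{25}$$
None of these constants depends on $N$.

*Step 2: forwarding samples.* For each $k<K$, put $\sigma_k=Mn_k\ln N$, with $M\ge1$. At multiples of $\sigma_k$, every agent samples $y_i$ and $\xi_i$ and rounds them to $\delta\mathbb Z$. It forms a packet from the $r$-th differences of the two rounded sequences. Receivers can recover the sequences from these packets.

The differences are at most $2(U+D)\sigma_k^r+2^{r+1}\delta$ in size, so a packet needs at most $C(\ln N+\ln M)$ bits. Share each link equally among the $K$ values of $k$. In each of $n_k$ rounds, every agent passes the packet it holds to its successor. This takes time at most $Cn_k(\ln N+\ln M)$, with $C$ independent of $M$. That is at most $\sigma_k$ once $M$ is a sufficiently large constant. Each agent thus knows these samples for up to $n_k$ nearest predecessors, with delay at most $\sigma_k$.

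*Step 3: the nominal input.* Let $E_k$ sample a signal at multiples of $\sigma_k$ and extrapolate by the polynomial of degree less than $r$ through the last $r$ samples. The interpolation formula gives
$$\|E_kf\|\le C\|f\|,\qquad\|E_kf-f\|\le\sigma_k^r\|f^{(r)}\|.$$
Extrapolating $y-H\xi$ from the rounded samples produces a signal $\chi_k=HE_k\zeta+\nu^k$, with $\|\nu^k\|\le C\delta$.

Put $F_k=F[M'\sigma_k]$ with $M'\ge1$, let $F_K$ be the identity, and define
$$\bar u=\sum_{k<K}Q_k(F_k\chi_k)^{(r)}.$$
By Step 2, the data needed by each agent have arrived. They are strictly delayed, so the protocol is well posed. Moreover,
$$\begin{aligned}
\mathcal I^r\bar u&=\sum_{k<K}(S_k-S_{k+1})F_k\zeta+\sum_{k<K}F_kR_k,\\
R_k&=(S_k-S_{k+1})(E_k\zeta-\zeta)+Q_k\nu^k.
\end{aligned}$$
From (20), (21) and $\sigma_k\ge n_k$, we get $\|R_k\|\le C\sigma_k^r$ and $\|HR_k\|\le C\sigma_k^r/n_{k+1}$. Therefore
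$$\|\bar u\|\le(2K-1)(1+\mu)D+C(M')^{-r}.$$
This is at most $\bar U$ for a sufficiently large constant $M'$, so the clipping is inactive. Finally, (24), (25) and (3) give
$$\|e\|\le C+C\sum_{k<K}\frac{\sigma_k^r}{n_{k+1}}\le CN^{\alpha_{r,K}}(\ln N)^r.\qquad\blacksquare$$

**Proof of Theorem 1.** The lower bounds follow from Theorem 2 with $N=\lfloor T\rfloor$, using case (a) if $h=0$ and case (b) if $h>0$. For $h<\infty$, the upper bound is Theorem 4. For $h=\infty$ and $r=1$, use Theorem 3 with $\rho_0=0$ and $\eta=\delta$; its input bound is below $U$ for large $T$. For $h=\infty$ and $r\ge2$, use Proposition 1, whose exponent equals $\alpha_{r,1}=r$ when $K=1$. When $K\ge2$ we have $U>3D$, so Proposition 2 gives the bound on the path. ∎

## VII. Examples

**Example 1.** Consider first-order agents with $D=1$, $\delta=\eta=10^{-3}$ and $T=10^6$, started from synchrony. Evaluating (13) gives the following guarantees, rounded upward, on every graph of depth at most $T$.

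| $K$ | 1 | 2 | 3 | 6 |
|---|---|---|---|---|
| Input bound | 1 | 3.002 | 5.04 | 12 |
| Funnel width | 4001 | 8.01 | 1.21 | 0.27 |

For comparison, (10) shows that every protocol with $U=2$ has width greater than $20$ on the path of $10^6$ agents.

**Example 2 (higher order).** The exponents in Theorem 1 are as follows.

| Range of $U/D$ | $(1,3)$ | $(3,5)$ | $(5,7)$ | $(7,9)$ |
|---|---|---|---|---|
| $r=1$, or $h=0$ | $1$ | $1/2$ | $1/3$ | $1/4$ |
| $r=2$, $h>0$ | $2$ | $4/3$ | $8/7$ | $16/15$ |
| $r=3$, $h>0$ | $3$ | $9/4$ | $27/13$ | $81/40$ |

The second row includes a constant-spacing platoon in which each vehicle measures only the gap to its predecessor. With bounded acceleration and sensor error, its optimal worst-case spacing error is $N^{2^K/(2^K-1)+o(1)}$. The growth is superlinear for every fixed actuator size, even with nonlinear and heterogeneous controllers.

## VIII. Conclusion

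With bounded inputs and noisy measurements, the funnel of a directed network cannot be prescribed independently of its depth. In the cases settled by Theorem 1, the optimal worst-case width grows as a power of the depth. The exponent is determined by the order of the agents, by whether messages are instantaneous, and by the number of odd integers below $U/D$. For first-order agents, a sum of $2K-1$ smoothed sign functions attains the optimal order.

Three questions remain open. The first is the behavior when $U/D$ is exactly an odd integer. The second is the exponent without messages on general digraphs when $r,K\ge2$. The third is the optimal width of an individual graph with cycles, which may be much smaller than the worst case for its depth.

## References

Bamieh, B., Jovanović, M. R., Mitra, P., & Patterson, S. (2012). Coherence in large-scale networks: Dimension-dependent limitations of local feedback. *IEEE Transactions on Automatic Control, 57*(9).

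Bechlioulis, C. P., & Rovithakis, G. A. (2008). Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance. *IEEE Transactions on Automatic Control, 53*(9).

Bechlioulis, C. P., & Rovithakis, G. A. (2017). Decentralized robust synchronization of unknown high order nonlinear multi-agent systems with prescribed transient and steady state performance. *IEEE Transactions on Automatic Control, 62*(1).

Cruz, R. L. (1991). A calculus for network delay, Part I: Network elements in isolation. *IEEE Transactions on Information Theory, 37*(1).

Dong, Y., Guo, Z., & Berger, T. (2026). Prescribed-performance tracking under limited and degraded actuation. arXiv:2611.40837.

Fan, R., & Lynch, N. (2006). Gradient clock synchronization. *Distributed Computing, 18*(4).

Farnam, A., & Sarlette, A. (2018). Towards a comprehensive impossibility result for string stability. arXiv:1804.04858.

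Hashim, H. A., El-Ferik, S., & Lewis, F. L. (2017). Adaptive synchronisation of unknown nonlinear networked systems with prescribed performance. *International Journal of Systems Science, 48*(4), 885–898.

Hopfe, N., Ilchmann, A., & Ryan, E. P. (2010). Funnel control with saturation: Linear MIMO systems. *IEEE Transactions on Automatic Control, 55*(2).

Ilchmann, A., Ryan, E. P., & Sangwin, C. J. (2002). Tracking with prescribed transient behaviour. *ESAIM: Control, Optimisation and Calculus of Variations, 7*.

Katsoukis, I., & Rovithakis, G. A. (2022). A low complexity robust output synchronization protocol with prescribed performance for high-order heterogeneous uncertain MIMO nonlinear multiagent systems. *IEEE Transactions on Automatic Control, 67*, 3128–3133.

Lee, J. G., Trenn, S., & Shim, H. (2022). Synchronization with prescribed transient behavior: Heterogeneous multi-agent systems under funnel coupling. *Automatica, 141*. arXiv:2012.14580.

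Lenzen, C. (2025). Gradient clock synchronization with practically constant local skew. arXiv:2511.01420.

Lenzen, C., Locher, T., & Wattenhofer, R. (2010). Tight bounds for clock synchronization. *Journal of the ACM, 57*(2).

Miller, A., Patt-Shamir, B., & Rosenbaum, W. (2019). With great speed come small buffers: Space-bandwidth tradeoffs for routing. arXiv:1902.08069.

Seiler, P., Pant, A., & Hedrick, K. (2004). Disturbance propagation in vehicle strings. *IEEE Transactions on Automatic Control, 49*(10).

Verginis, C. K., Bechlioulis, C. P., Dimarogonas, D. V., & Kyriakopoulos, K. J. (2018). Robust distributed control protocols for large vehicular platoons with prescribed transient and steady-state performance. *IEEE Transactions on Control Systems Technology, 26*(1). arXiv:1701.06438.
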